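\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{A Short Proof of Linear Speedup in Non-IID Federated Bilevel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Zhang and Ji showed that their federated bilevel method FedMBO converges at the rate $\mathcal{O}\big(\frac{1}{\sqrt{nK}}+\frac1K+b^2\big)$ on heterogeneous data. Here $n$ clients take part in each round, $K$ counts outer iterations, and $b$ is the bias of a truncated Neumann series. We give a self-contained proof whose convergence argument consists of three short estimates. We couple the inner iterate to a noise-free copy and measure the error of the copy by its lower-level function gap. What an outer step costs in this measure is then cancelled by what the inner loop gains. The argument needs no Taylor expansion of the lower-level solution map, no quartic error terms, and no sums over pairs of past iterates. It gives explicit constants and covers every inner-loop length and the original step sizes. We also show that the constant in the rate must depend on the truncation length, and we make this dependence explicit.
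\end{abstract}

\section{Introduction}

In federated bilevel learning, $m$ clients with different data distributions cooperate through a server to solve
\begin{align}\label{objective}
&\min_{x\in\R^p}\ \Phi(x)=f(x,y^*(x)):=\frac1m\sum_{i=1}^m f_i(x,y^*(x))\nonumber\\
&\ \ \text{s.t.}\quad y^*(x)=\argmin_{y\in\R^q}\ g(x,y),\qquad g:=\frac1m\sum_{i=1}^m g_i .
\end{align}
Client $i$ has access only to stochastic derivatives of $f_i$ and $g_i$. The FedMBO algorithm of \citet{hzj} alternates $T$ minibatch SGD steps in $y$ with one stochastic hypergradient step in $x$, and it samples $n$ clients per round. Their main theorem gives a \emph{linear speedup}: the leading error term after $K$ iterations has order $1/\sqrt{nK}$, even when $T=1$.

The difficulty is that the target $y^*(x^k)$ of the inner loop moves at random. Bounding each move by Lipschitz continuity alone loses the cancellation in the noise, and with it the rate. The original proof therefore follows \citet{csy}. It expands $y^*(x^{k+1})$ around $x^k$, proves that the Jacobian of $y^*$ is Lipschitz to control the remainder, and bounds the resulting quartic term $\|y^{k+1}-y^*(x^k)\|^2\|x^{k+1}-x^k\|^2$. The outcome is then balanced against two other recursions. A later technique of \citet{hwml} avoids the expansion, but estimates $\|x^k-x^j\|$ for all pairs $j<k$. This suggests the following question.
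\begin{itemize}
\item \emph{Can the linear speedup be proved by a one-step descent argument that never expands $y^*$?}
\end{itemize}

\begin{table}[t]
\caption{Ingredients used to control the moving lower-level solution.}\label{tab}
\begin{center}\small
\begin{tabular}{lccc}
\toprule
Analysis & Lipschitz Jacobian of $y^*$ & Quartic term & Sums over pairs of iterates\\
\midrule
\citet{csy}; \citet{hzj} & yes & yes & no\\
\citet{hwml} & no & no & yes\\
This paper & no & no & no\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\noindent\textbf{Our contributions.} We show that it can (see Table~\ref{tab}).
\begin{itemize}
\item We reprove the main theorem of \citet{hzj} by splitting the inner error at a noise-free copy $u$ of $y$. The part $y-u$ is unaffected by moving $x$, so it obeys a plain contraction. The part $u-y^*(x)$ is measured by $g(x,u)-\min_y g(x,y)$. The $x$-gradient of this gap contains no derivative of $y^*$, so one application of the descent lemma handles both the objective and the moving target.
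\item We obtain a four-term bound with explicit constants, for a range of step sizes that contains the original choice. All the estimator bounds are proved here as well.
\item We show by a one-dimensional example that the rate cannot hold uniformly in the length $N$ of the Neumann series. The original $\mathcal{O}(\cdot)$ must therefore be allowed to depend on $N$, as our constant does.
\end{itemize}

\subsection{Related Work}

\noindent\textbf{Single-timescale analyses}: The randomized Neumann estimator, its bias bound, and the Lipschitz estimate in Lemma~\ref{le:smooth}(a) go back to \citet{gw}. The analysis through smoothness of $y^*$ is due to \citet{csy}, and \citet{sc} extended it to several coupled sequences. \citet{hwml} removed that smoothness by comparing the inner iterate with a noisy run in which $x$ is frozen at its final value. Their tracking lemma is stated for one inner step of size at most $\mu_g/\ell_{g,1}^2$. Auxiliary sequences that separate noise from drift are a standard device in stochastic approximation; see \citet{chandak} for a recent two-timescale example.

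\smallskip
\noindent\textbf{Function-gap potentials}: Adding the inner function gap to the outer objective is not our idea. We take it from the minimax analyses of \citet{ykh,yolh}, which are the closest to ours in method. In bilevel optimization, such potentials appear in \citet{fh} for momentum methods and in \citet{lkk} for continuous-time penalty dynamics. What we add is to evaluate the gap along a noise-free trajectory started at $y^*(x^0)$. This makes the inner error monotone within each inner loop. It also keeps the inner noise and the initial error out of the gap, where they would be weighted by $\ell_{g,1}$ instead of $\mu_g$.

\smallskip
\noindent\textbf{Federated bilevel optimization}: FedMBO builds on FedNest \citep{fednest}. Its speedup comes from running $n$ independent hypergradient estimators in parallel, an idea of \citet{hzj} that we use unchanged. \citet{simfbo} later obtained a linear speedup with a different algorithm that has no sub-loops.

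\section{Definitions and Assumptions}

We write $z=(x,y)$, and $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The hypotheses are those of \citet{hzj}, imposed for all $i\in[m]$ and all $z$.

\begin{assum}[Lipschitz properties]\label{as:first}
The maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz with positive constants $\ell_{f,0},\ell_{f,1},\ell_{g,1},\ell_{g,2}$.
\end{assum}
\begin{assum}[Strong convexity]
Each function $g_i(x,\cdot)$ is $\mu_g$-strongly convex.
\end{assum}
\begin{assum}[Unbiased estimators]
The samples $\nabla f_i(z;\xi)$, $\nabla g_i(z;\zeta)$, $\nabla^2g_i(z;\zeta)$ have means $\nabla f_i(z)$, $\nabla g_i(z)$, $\nabla^2g_i(z)$.
\end{assum}
\begin{assum}[Bounded variances]
The mean squared errors of these three samples are at most $\sigma_f^2$, $\sigma_{g,1}^2$, $\sigma_{g,2}^2$.
\end{assum}
\begin{assum}[Bounded heterogeneity]\label{as:last}
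$\frac1m\sum_{i=1}^m\|\nabla g_i(z)-\nabla g(z)\|^2\le\sigma_g^2$.
\end{assum}

As is implicit in the original theorem, problem \eqref{objective} has a finite value: $\inf\Phi>-\infty$. We abbreviate
\[
\mu=\mu_g,\qquad \ell=\ell_{g,1},\qquad \kappa=\frac{\ell}{\mu}\ge1,\qquad
M=(1+\kappa)\Big(\ell_{f,1}+\frac{\ell_{f,0}\ell_{g,2}}{\mu}\Big),\qquad L=(1+3\kappa)M .
\]

\section{Algorithms}

We recall FedMBO. The implicit function theorem, applied to $\nabla_yg(x,y^*(x))=0$, shows that $y^*$ has Jacobian $-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g$. Hence $y^*$ is $\kappa$-Lipschitz, and the chain rule gives
\begin{equation}\label{eq:hyper}
\nabla\Phi(x)=\overline\nabla f(x,y^*(x)),\qquad\text{where}\quad
\overline\nabla f:=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf .
\end{equation}
The algorithm tracks $y^*(x)$ by minibatch SGD and estimates $\overline\nabla f$ by a Neumann series. Every draw of clients or data below uses fresh randomness.

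\subsection{Minibatch SGD for Lower-level Updates}

At inner step $t$ of iteration $k$, the server samples $n$ clients uniformly, with or without replacement. Each of them evaluates $\nabla_yg_i(x^k,y^{k,t};\zeta)$ on $S$ independent data points. With $G^{k,t}$ the average of these $nS$ gradients, the update is
\begin{equation}\label{eq:inner}
y^{k,t+1}=y^{k,t}-\beta G^{k,t}.
\end{equation}

\subsection{Federated Hypergradient Procedure}

Fix an integer $N\ge1$. At a point $z$, draw independently a uniform depth $N'\in\{0,\dots,N-1\}$ and uniform clients $c_0,\dots,c_{N-1},c'$. Using independent data points from these clients, set
\begin{gather*}
v_0=\frac N\ell\nabla_yf_{c_0}(z;\theta),\qquad
v_j=\Big(I-\frac1\ell\nabla^2_{yy}g_{c_j}(z;\zeta_j)\Big)v_{j-1}\quad(1\le j<N),\\
\mathcal H(z)=\nabla_xf_{c_0}(z;\phi)-\nabla^2_{xy}g_{c'}(z;\omega)\,v_{N'} .
\end{gather*}
Only $v_0,\dots,v_{N'}$ need to be computed. The parallel hypergradient estimator (PHE) runs $n$ such chains. As in the analysis of \citet{hzj}, its clients are sampled with replacement, so it returns $n$ independent copies $\mathcal H_1(z),\dots,\mathcal H_n(z)$ of $\mathcal H(z)$.

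\subsection{Entire Procedure}

FedMBO starts from a given point $(x^0,y^0)$. In iteration $k=0,\dots,K-1$ it sets $y^{k,0}=y^k$, performs \eqref{eq:inner} for $t=0,\dots,T-1$, and puts
\[
y^{k+1}=y^{k,T},\qquad h^k=\frac1n\sum_{i=1}^n\mathcal H_i(x^k,y^{k+1}),\qquad x^{k+1}=x^k-\alpha h^k .
\]

\section{Main Results}\label{sec:main}

Assumptions~\ref{as:first} to~\ref{as:last} are in force from now on. Let $\E_{k,t}$ and $\E_k$ denote expectation given everything drawn before $G^{k,t}$ and before $h^k$, respectively, and let $\bar h^k=\E_kh^k$. The next two propositions are all that the convergence proof uses about the estimators.

\begin{proposition}\label{pr:G}
With $\sigma_G^2:=\sigma_g^2+\sigma_{g,1}^2/S$,
\[
\E_{k,t}G^{k,t}=\nabla_yg(x^k,y^{k,t}),\qquad \E_{k,t}\|G^{k,t}-\nabla_yg(x^k,y^{k,t})\|^2\le\frac{\sigma_G^2}{n}.
\]
\end{proposition}

\begin{proposition}\label{pr:H}
We have $\|\bar h^k-\overline\nabla f(x^k,y^{k+1})\|\le b$ and $\E_k\|h^k-\bar h^k\|^2\le\sigma_H^2/n$, where
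\[
b:=\kappa\ell_{f,0}\Big(1-\frac1\kappa\Big)^N,\qquad
\sigma_H^2:=2(\ell_{f,0}^2+\sigma_f^2)\bigg[1+\Big(1+\frac{\sigma_{g,2}^2}{\ell^2}\Big)N\sum_{j=0}^{N-1}\rho^j\bigg],
\]
and $\rho=(1-1/\kappa)^2+\sigma_{g,2}^2/\ell^2$. One may instead take $\rho=1-1/\kappa$ if the sampled Hessians satisfy
\begin{equation}\label{eq:samplehess}
0\preceq\nabla^2_{yy}g_i(z;\zeta)\preceq\ell I\quad\text{almost surely}.
\end{equation}
\end{proposition}

We now state the convergence theorem. It does not assume \eqref{eq:samplehess}.

\begin{theorem}\label{thm}
Let $K,T,S,N,n\ge1$, and let the step sizes satisfy
\begin{equation}\label{eq:steps}
0<\alpha\le\frac1{2L},\qquad \beta\le\frac1\ell,\qquad \mu\beta T\ge5\kappa M\alpha .
\end{equation}
With $\Delta:=\Phi(x^0)-\inf\Phi+\frac M\kappa\|y^0-y^*(x^0)\|^2$, the iterates of FedMBO obey
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x^k)\|^2\le
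\frac{2\Delta}{\alpha K}+\frac{\alpha L\sigma_H^2}{n}+\frac{3\beta M^2\sigma_G^2}{\mu n}+3b^2 .
\end{equation}
In particular, fix any $\bar\beta\ge5\kappa M/\mu$ and any positive $\hat\alpha_1\le1/(2L)$, $\hat\alpha_2\le T/(\ell\bar\beta)$ and $\hat\alpha_3$. Take
\[
\alpha=\min\Big\{\hat\alpha_1,\hat\alpha_2,\sqrt{\frac nK}\,\hat\alpha_3\Big\},\qquad\beta=\frac{\bar\beta\alpha}T .
\]
Then, with $C:=L\sigma_H^2+3M^2\bar\beta\sigma_G^2/(\mu T)$,
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x^k)\|^2\le
\frac{C\hat\alpha_3+2\Delta\hat\alpha_3^{-1}}{\sqrt{nK}}+\frac{2\Delta}{\min(\hat\alpha_1,\hat\alpha_2)K}+3b^2 .
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:rate} is Theorem~1 of \citet{hzj} with explicit constants. In their notation, $M_f=M$, $L_y=\kappa$ and $L_f=(1+\kappa)M$, so their choice of $\hat\alpha_1$ satisfies
\[
\hat\alpha_1=\Big(2L_f+4M_fL_y+\frac{2M_fL_{yx}}{L_y\eta}\Big)^{-1}\le\frac1{2L}.
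\]
For a certain $c\ge0$ independent of $n$ and $K$, their $\bar\beta$ is $5\kappa M/\mu+c/n$ in the statement and $5\kappa M/\mu+c$ in the proof, and $\hat\alpha_2=T/\big(2\ell(5\kappa M/\mu+c)\big)$. Both versions are admissible above. Our $\Delta$ is the initial value of their Lyapunov function minus $\inf\Phi$. Their $b$ is printed with $\ell_{f,1}$ where its derivation gives $\ell_{f,0}$, which changes only a constant factor.
\end{remark}

The constant $C$ depends on $N$ through $\sigma_H^2$, whereas Proposition~2 of \citet{hzj} quotes a variance bound that is free of $N$. \citet[Appendix~A]{cbg} pointed out that such bounds fail for the randomized Neumann estimator. The next proposition shows that no proof can remove $N$ from the rate itself.

\begin{proposition}\label{pr:N}
There are an instance satisfying all our assumptions and an initial point with the following property. For all $n$, $K$ and all positive step sizes,
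\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x^k)\|^2\ge\frac12\Big(1-\frac{nK\lceil\log_2N\rceil}{N}\Big).
\]
\end{proposition}

Letting $N\to\infty$ and then $K\to\infty$ rules out \eqref{eq:rate} with constants independent of $N$. Under \eqref{eq:samplehess}, the dependence costs only a logarithm. In the next statement we follow \citet{hzj} in treating $\Delta$, the Lipschitz constants of Assumption~\ref{as:first} and the noise levels as constants.

\begin{corollary}\label{cor}
Suppose \eqref{eq:samplehess} holds, and let $\Lambda=\log(2nK)$. Take $N=\lceil\kappa\Lambda\rceil$, $T=\Omega(\kappa+\kappa^4\sigma_G^2)$, $\bar\beta=5\kappa M/\mu$, the largest admissible $\hat\alpha_1,\hat\alpha_2$, and $\hat\alpha_3=(\kappa^5\Lambda)^{-1/2}$. Then
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x^k)\|^2=\mathcal O\bigg(\frac{\kappa^{5/2}\sqrt\Lambda}{\sqrt{nK}}+\frac{\kappa^3}K\bigg).
\]
\end{corollary}

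Compared with Corollary~1 of \citet{hzj}, the term $\kappa^{7/2}\sqrt n/K^{3/2}$ has disappeared. Condition \eqref{eq:samplehess} and the factor $\sqrt\Lambda$ come solely from the corrected variance bound. Our requirement on $T$ also differs from their $ST=\Omega(\kappa^4)$, because a larger batch at one client neither reduces $\sigma_g^2$ nor relaxes the constraint $\beta\le1/\ell$.

\section{Conclusion}

The linear speedup of FedMBO follows from one contraction and two uses of the descent lemma, once the inner noise is separated from the lag behind $y^*(x)$. The federated structure enters only through Propositions~\ref{pr:G} and~\ref{pr:H}. Theorem~\ref{thm} therefore holds for any other estimators with such bias and variance bounds.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Supporting Lemma}

Our potential is
\[
W(x,y):=\Phi(x)+\frac M\ell\big[g(x,y)-g(x,y^*(x))\big]\ \ge\ \inf\Phi .
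\]

\begin{lemma}\label{le:smooth}
\emph{(a)} The map $\overline\nabla f$ is $M$-Lipschitz in $z$.

\noindent\emph{(b)} For each $y$, the map $\nabla_xW(\cdot,y)$ is $L$-Lipschitz, and $\|\nabla_xW(x,y)-\nabla\Phi(x)\|\le M\|y-y^*(x)\|$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{le:smooth}]
(a) The factors $\nabla^2_{xy}g$, $[\nabla^2_{yy}g]^{-1}$, $\nabla_yf$ in \eqref{eq:hyper} are bounded by $\ell$, $1/\mu$, $\ell_{f,0}$. They are Lipschitz with constants $\ell_{g,2}$, $\ell_{g,2}/\mu^2$, $\ell_{f,1}$, where the middle one uses $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Changing one factor at a time, and adding $\ell_{f,1}$ for the term $\nabla_xf$, gives the constant
\[
\frac{\ell_{g,2}\ell_{f,0}}\mu+\frac{\kappa\ell_{g,2}\ell_{f,0}}\mu+\kappa\ell_{f,1}+\ell_{f,1}=M .
\]

(b) Since $\nabla_yg(x,y^*(x))=0$, the chain rule gives
\[
\nabla_xW(x,y)=\nabla\Phi(x)+\frac M\ell\nabla_xg(x,y)-\frac M\ell\nabla_xg(x,y^*(x)).
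\]
The second claim follows because $\nabla g$ is $\ell$-Lipschitz. The map $x\mapsto(x,y^*(x))$ has Lipschitz constant at most $\sqrt{1+\kappa^2}\le\frac32\kappa$. By (a) and \eqref{eq:hyper}, the three terms above are therefore Lipschitz in $x$ with constants $\frac32\kappa M$, $M$ and $\frac32\kappa M$. These sum to $L$.
\end{proof}

\section{Proof of Propositions in Section~\ref{sec:main}}

\begin{proof}[\bf Proof of Proposition~\ref{pr:G}]
Given the sampled clients, $G^{k,t}$ has variance at most $\sigma_{g,1}^2/(nS)$, and its mean is the average of their exact gradients. That average is the mean of a uniform sample of size $n$ from a population with mean $\nabla_yg(x^k,y^{k,t})$ and variance at most $\sigma_g^2$. With or without replacement, it is unbiased and has variance at most $\sigma_g^2/n$. The two variances add.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:H}]
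Fix $z=(x^k,y^{k+1})$ and let $A=\nabla^2_{yy}g(z)$, so that $\mu I\preceq A\preceq\ell I$. By independence,
\[
\E_kv_{N'}=\frac1\ell\sum_{j=0}^{N-1}(I-A/\ell)^j\nabla_yf(z)=A^{-1}\big[I-(I-A/\ell)^N\big]\nabla_yf(z).
\]
Hence $\bar h^k-\overline\nabla f(z)=\nabla^2_{xy}g(z)A^{-1}(I-A/\ell)^N\nabla_yf(z)$, which has norm at most $b$.

For the variance, fix a client $i$ and a vector $v$, and let $B=I-\nabla^2_{yy}g_i(z;\zeta)/\ell$. Splitting $Bv$ into its mean and its fluctuation gives $\E\|Bv\|^2\le\rho\|v\|^2$. Under \eqref{eq:samplehess} we have $B^2\preceq B$, so this also holds with $\rho=1-1/\kappa$. In the same way, $\E\|\nabla^2_{xy}g_i(z;\omega)v\|^2\le(\ell^2+\sigma_{g,2}^2)\|v\|^2$ and $\E\|\nabla f_i(z;\xi)\|^2\le\ell_{f,0}^2+\sigma_f^2$. Applying these bounds to one factor at a time yields
\[
\E_k\|\mathcal H(z)\|^2\le2(\ell_{f,0}^2+\sigma_f^2)+2(\ell^2+\sigma_{g,2}^2)\cdot\frac1N\sum_{j=0}^{N-1}\rho^j\,\frac{N^2}{\ell^2}(\ell_{f,0}^2+\sigma_f^2)=\sigma_H^2 .
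\]
The average of $n$ independent copies thus has variance at most $\sigma_H^2/n$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:N}]
This example is not used in the proof of Theorem~\ref{thm}. Let $p=q=1$ and $x^0=y^0=1$, and give every client the exact derivatives of
\[
f(x,y)=\sqrt{1+x^2}+2(y-x),\qquad g(x,y)=\tfrac12(y-x)^2 .
\]
Then $\mu=1$, $\ell=2$, $\Phi(x)=\sqrt{1+x^2}$ and $\mathcal H(x,y)=\Phi'(x)-2+N2^{-N'}$. Since $\Phi'<1$, we have $\mathcal H<0$ whenever $N'\ge\log_2N$. By a union bound, all $nK$ depths drawn in the run satisfy this with probability at least $1-nK\lceil\log_2N\rceil/N$. On that event $x^k\ge1$, and so $\Phi'(x^k)^2\ge\frac12$, for every $k$.
\end{proof}

\section{Convergence Proofs}

We use the descent lemma: if $\nabla F$ is $\lambda$-Lipschitz, then $F(w+s)\le F(w)+\langle\nabla F(w),s\rangle+\frac\lambda2\|s\|^2$.

\begin{proof}[\bf Proof of Theorem~\ref{thm}]
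The exact gradient step $P_x(y)=y-\beta\nabla_yg(x,y)$ fixes $y^*(x)$. It is a contraction with factor $r=1-\mu\beta$, because $\beta\le1/\ell$ places the spectrum of its symmetric Jacobian in $[0,r]$. Along the algorithm's own sequence $x^k$, define a noise-free copy of the inner iterates by
\[
u^0=y^*(x^0),\qquad u^{k,0}=u^k,\qquad u^{k,t+1}=P_{x^k}(u^{k,t}),\qquad u^{k+1}=u^{k,T}.
\]
Each $u^{k,t}$ is a function of $x^0,\dots,x^k$. We split the inner error into
\[
d_k=\|y^{k+1}-u^{k+1}\|\qquad\text{and}\qquad e_k=\|u^{k+1}-y^*(x^k)\| .
\]
All expectations below are finite, since the iterates are square integrable and $W$ grows at most quadratically.

\medskip\noindent\emph{Step 1: $y$ stays close to $u$.}
By Proposition~\ref{pr:G}, $y^{k,t+1}$ equals $P_{x^k}(y^{k,t})$ plus conditionally centered noise of variance at most $\beta^2\sigma_G^2/n$. Since $r^2\le r$,
\[
\E\|y^{k,t+1}-u^{k,t+1}\|^2\le r\,\E\|y^{k,t}-u^{k,t}\|^2+\frac{\beta^2\sigma_G^2}n .
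\]
An outer step changes neither $y$ nor $u$, so this recursion runs through all the inner loops and gives
\[
\E d_k^2\le r^{(k+1)T}\|y^0-u^0\|^2+\frac{\beta\sigma_G^2}{\mu n}.
\]
We have $\sum_{k\ge1}r^{kT}\le\int_0^\infty e^{-\mu\beta Ts}\,ds=1/(\mu\beta T)$. Together with \eqref{eq:steps}, this yields
\begin{equation}\label{eq:one}
\frac1K\sum_{k=0}^{K-1}\E d_k^2\le\frac{\|y^0-y^*(x^0)\|^2}{5\kappa M\alpha K}+\frac{\beta\sigma_G^2}{\mu n}.
\end{equation}

\medskip\noindent\emph{Step 2: the inner loop lowers $W$.}
Apply in turn the descent lemma, strong convexity, and the fact that $\|u^{k,t}-y^*(x^k)\|$ is nonincreasing in $t$:
\[
g(x^k,u^{k,t})-g(x^k,u^{k,t+1})\ge\frac\beta2\|\nabla_yg(x^k,u^{k,t})\|^2\ge\frac{\beta\mu^2}2\|u^{k,t}-y^*(x^k)\|^2\ge\frac{\beta\mu^2}2e_k^2 .
\]
Sum over $t<T$, multiply by $M/\ell$, and use $\mu\beta T\ge5\kappa M\alpha$ to get
\begin{equation}\label{eq:two}
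W(x^k,u^{k+1})-W(x^k,u^k)\le-\tfrac52\alpha M^2e_k^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the outer step is a biased SGD step on $W(\cdot,u^{k+1})$.}
By Lemma~\ref{le:smooth} and Proposition~\ref{pr:H},
\begin{equation}\label{eq:close}
\|\nabla_xW(x^k,u^{k+1})-\nabla\Phi(x^k)\|\le Me_k,\qquad
\|\bar h^k-\nabla\Phi(x^k)\|\le b+Md_k+Me_k .
\end{equation}
Also $\E_k\|h^k\|^2\le\|\bar h^k\|^2+\sigma_H^2/n$. The descent lemma, the first bound in \eqref{eq:close} and $L\alpha\le\frac12$ now give
\begin{align}
\E_kW(x^{k+1},u^{k+1})-W(x^k,u^{k+1})
&\le-\alpha\langle\nabla\Phi(x^k),\bar h^k\rangle+\alpha Me_k\|\bar h^k\|+\frac\alpha4\|\bar h^k\|^2+\frac{L\alpha^2\sigma_H^2}{2n}\nonumber\\
&\le-\frac\alpha2\|\nabla\Phi(x^k)\|^2+\frac\alpha2\|\bar h^k-\nabla\Phi(x^k)\|^2+\alpha M^2e_k^2+\frac{L\alpha^2\sigma_H^2}{2n}\nonumber\\
&\le-\frac\alpha2\|\nabla\Phi(x^k)\|^2+\frac52\alpha M^2e_k^2+\frac{3\alpha}2\big(b^2+M^2d_k^2\big)+\frac{L\alpha^2\sigma_H^2}{2n}.\label{eq:three}
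\end{align}
The second line uses $Me_k\|\bar h^k\|\le M^2e_k^2+\frac14\|\bar h^k\|^2$ and completes the square. The third uses the second bound in \eqref{eq:close} and $(a_1+a_2+a_3)^2\le3(a_1^2+a_2^2+a_3^2)$.

\medskip
Add \eqref{eq:two} and \eqref{eq:three}; the terms in $e_k^2$ cancel. Take expectations and sum over $k$. Since $W(x^0,u^0)=\Phi(x^0)$ and $W\ge\inf\Phi$,
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x^k)\|^2\le\frac{2(\Phi(x^0)-\inf\Phi)}{\alpha K}+\frac{\alpha L\sigma_H^2}n+3b^2+\frac{3M^2}K\sum_{k=0}^{K-1}\E d_k^2 .
\]
Inserting \eqref{eq:one} proves \eqref{eq:main}. The particular step sizes in the theorem satisfy \eqref{eq:steps}, and they turn the two middle terms of \eqref{eq:main} into $C\alpha/n$. Then \eqref{eq:rate} follows from
\[
\frac\alpha n\le\frac{\hat\alpha_3}{\sqrt{nK}},\qquad
\frac1{\alpha K}\le\frac1{\min(\hat\alpha_1,\hat\alpha_2)K}+\frac1{\hat\alpha_3\sqrt{nK}} .\qedhere
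\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
We have $1/\mu=\mathcal O(\kappa)$, $M=\mathcal O(\kappa^2)$, $L=\mathcal O(\kappa^3)$ and $\bar\beta=\mathcal O(\kappa^4)$. Since $T=\Omega(\kappa)$, it follows that $\min(\hat\alpha_1,\hat\alpha_2)=\Omega(\kappa^{-3})$. Proposition~\ref{pr:H} with $\rho=1-1/\kappa$ gives $\sigma_H^2=\mathcal O(\kappa N)=\mathcal O(\kappa^2\Lambda)$ and $b\le\kappa\ell_{f,0}/(2nK)$. Hence $C=\mathcal O(\kappa^5\Lambda+\kappa^9\sigma_G^2/T)=\mathcal O(\kappa^5\Lambda)$. Substituting these estimates into \eqref{eq:rate} gives the claim.
\end{proof}

\end{document}
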